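\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}[theorem]{Condition}
\def\T{\mathrm{T}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}\def\P{\mathbf{P}}
\def\Vect{\operatorname{Vec}}\def\diag{\operatorname{diag}}
\def\qed{\hfill$\Box$\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf A Short Proof of the Limit Theorems for Least Squares}
\smallskip
\centerline{\Large\bf Estimators in Two-type CBI-processes}
\bigskip

{\narrower
\noindent\textit{Abstract:} We give a short proof of Xu's theorem that the
weighted conditional least squares estimators of a discretely observed
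two-type branching diffusion with immigration are strongly consistent and
asymptotically normal. Ergodicity comes from one scalar differential
inequality and a moment bound. The asymptotics of the estimators then reduce
to linear algebra in a finite-dimensional space of polynomials. The proof
covers every initial distribution.

\smallskip
\noindent\textit{Key words and phrases:} Continuous-state branching process
with immigration, ergodicity, conditional least squares, consistency, central
limit theorem.
\par}

\section{Introduction}

Continuous-state branching processes with immigration (CBI-processes) model
both large populations and interest rates. They go back to Kawazu and Watanabe
(1971), and their best known example is the square-root diffusion of Cox et
al.\ (1985). Branching with two types was considered by Watanabe (1969), and Ma
(2013) constructed two-type CBI-processes from stochastic equations. This note
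concerns the diffusion on $\D=[0,\infty)^2$ given by
\begin{equation}\label{sde}
dX_t=(A-BX_t)\,dt+\Sigma\sqrt{X_t}\,d\beta_t,\qquad
A=\begin{pmatrix}a_1\\a_2\end{pmatrix},\quad
B=\begin{pmatrix}b_{11}&-b_{12}\\-b_{21}&b_{22}\end{pmatrix}.
\end{equation}
Here $\Sigma=\diag(\sigma_1,\sigma_2)$,
$\sqrt{x}=\diag(\sqrt{x_1},\sqrt{x_2})$, and $\beta$ is a standard planar
Brownian motion. Throughout,
\[
a_i,\ b_{ii},\ \sigma_i>0,\qquad b_{12},\ b_{21}\ge0,\qquad
b_{12}b_{21}<b_{11}b_{22}.
\]
The parameter $\theta=(\alpha,\sigma_1,\sigma_2)$, with
$\alpha=(a_1,a_2,b_{11},b_{12},b_{21},b_{22})$, is to be estimated from
$X_0,X_1,\dots,X_n$.

Conditional least squares estimation was developed by Klimko and Nelson (1978)
and applied to the one-type diffusion by Overbeck and Ryd\'en (1997). For
(\ref{sde}), Xu (2013) showed that the weighted conditional least squares
estimator (WCLSE) of $\theta$ is strongly consistent and asymptotically normal
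(his Theorems 4.1, 4.4 and 4.6). He obtains the stationary law from a
comparison theorem and a spectral decomposition of $B$, and refers elsewhere
for mixing. He then uses a sandwich argument over shrinking neighbourhoods and
a second-order Taylor expansion, both of which need integrable envelopes.

The shortest alternative we know is to combine later general results. Li (2021)
proves ergodicity in total variation for a class containing multitype
CBI-processes, by comparing cumulant semigroups with those of one-type
processes; see also Mayerhofer et al.\ (2020). Jacod and S{\o}rensen (2018)
produce a consistent, asymptotically normal root of an estimating equation,
using locally uniform convergence of derivatives and a fixed point theorem. On
this route one must still check moments and nondegeneracy, and identify the
root with the explicit estimator.

We use none of these results. The proof rests on two observations.
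\begin{enumerate}
\item[(1)] Pairing the Riccati system of the process with the vector $B^{-1}A$
gives a scalar inequality $\varphi'\le-c\varphi^2$. With a moment bound, this
makes the laws of the process started at $0$ Cauchy in total variation. The
stationary law, ergodicity and the passage to arbitrary initial laws all
follow, without a comparison theorem or a continuity theorem for Laplace
transforms.
\item[(2)] Apart from the weight, everything that is averaged is a polynomial
of degree at most three in $(X_{k-1},X_k)$. The data thus act as a convergent
sequence of linear forms on a finite-dimensional space, and estimated
parameters can be substituted freely. No envelope, uniform law of large
numbers, fixed point theorem or second derivative is needed.
\end{enumerate}
The simplification lies in this arrangement, and the individual devices are
known. Bounding total variation by a survival probability is the idea of Li and
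Ma (2015) and Li (2021, Theorems 2.8 and 4.3). The moment bound is a
Foster--Lyapunov estimate as in Meyn and Tweedie (1993). The two successive
regressions are those of Overbeck and Ryd\'en (1997) and Xu (2013). Treating an
estimator as a function of sample moments and linearizing its equation are
classical.

Section~2 states the ergodic properties of the process and Section~3 defines
the estimators. The limit theorems are stated in Section~4, and Section~5
contains the proofs.

\section{The two-type CBI-process and its ergodicity}

We take the construction of the model as known; see Ma (2013) or Filipovi\'c
and Mayerhofer (2009). For every $A\in\D$, including $A=0$, equation
(\ref{sde}) has a unique $\D$-valued solution. It is a Markov process whose
semigroup satisfies
\begin{equation}\label{lap}
\int_\D e^{-\langle\lambda,y\rangle}Q_t(x,dy)
=\exp\Big\{-\langle x,\psi_t(\lambda)\rangle
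-\int_0^t\langle A,\psi_s(\lambda)\rangle\,ds\Big\},\qquad x,\lambda\in\D,
\end{equation}
where $\psi_t=\psi_t(\lambda)$ takes values in $\D$ and solves
\begin{equation}\label{ric}
\psi_t'=-B^\T\psi_t
-\tfrac12\big(\sigma_1^2\psi_{t,1}^2,\ \sigma_2^2\psi_{t,2}^2\big)^\T,
\qquad\psi_0=\lambda.
\end{equation}
The generator is
$\mathcal Gf=\langle A-Bx,\nabla f\rangle
+\frac12\sum_i\sigma_i^2x_i\partial_i^2f$.

The matrix $B$ has positive trace and determinant and nonnegative discriminant,
so its eigenvalues are real and positive. Its inverse has nonnegative entries
and a positive diagonal. In particular, both coordinates of
\[
p=B^{-1}A
\]
are positive. We write $\P_\mu,\E_\mu$ for the process with initial law $\mu$,
and $\|\mu-\nu\|=\sup_\Lambda|\mu(\Lambda)-\nu(\Lambda)|$.

\begin{theorem}\label{erg}
There is a stationary law $\pi$, with finite moments of all orders, such that
$\|\mu Q_t-\pi\|\to0$ as $t\to\infty$ for every initial law $\mu$.
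\end{theorem}

In particular $\pi$ is the only stationary law, and its Laplace transform is
the limit of (\ref{lap}) at $x=0$.

\begin{corollary}\label{lim}
Let $F$ be a vector-valued Borel function on $\D^2$ and put
$F_k=F(X_{k-1},X_k)$. The following hold under every $\P_\mu$.
\begin{enumerate}
\item[(i)] If $\E_\pi|F_1|<\infty$, then $n^{-1}\sum_{k=1}^nF_k\to\E_\pi F_1$
almost surely.
\item[(ii)] If $\E_\pi|F_1|^2<\infty$ and $\E_\pi[F_1|X_0]=0$, then
$n^{-1/2}\sum_{k=1}^nF_k\overset{\rm d}\longrightarrow
\mathcal N(0,\E_\pi[F_1F_1^\T])$.
\end{enumerate}
\end{corollary}

\section{The WCLSEs of $(A,B)$ and $\Sigma$}

Put $m_t(x)=e^{-Bt}x+\int_0^te^{-Bs}A\,ds$. If $X_0=x$, It\^o's formula gives
\[
X_t=m_t(x)+\int_0^te^{-B(t-s)}\Sigma\sqrt{X_s}\,d\beta_s.
\]
The coefficients of (\ref{sde}) grow at most linearly, so the moments of $X_t$
are locally bounded in $t$ and the stochastic integral is centred. Hence $X_1$
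has mean
\[
m=m_1(x)=\Gamma u,\qquad u=(1,x_1,x_2)^\T,\quad\Gamma=(\rho,\gamma),\quad
\rho=B^{-1}(I-\gamma)A,\quad\gamma=e^{-B}.
\]
By the It\^o isometry its covariance is $v=\sigma_1^2\eta_1+\sigma_2^2\eta_2$,
where, with $e_1,e_2$ the unit vectors,
\[
\eta_i(x)=\int_0^1\langle e_i,m_t(x)\rangle\,
e^{-B(1-t)}e_ie_i^\T e^{-B^\T(1-t)}\,dt.
\]
Let $\Vect$ stack the columns of a matrix, and set
\[
H=(\Vect\eta_1,\Vect\eta_2),\qquad \tau=(\sigma_1^2,\sigma_2^2)^\T,\qquad
z=\Vect[(y-m)(y-m)^\T].
\]
Then $\Vect v=H\tau$, and we have the two regression identities
\begin{equation}\label{reg}
\int_\D(y-m)\,Q_1(x,dy)=0,\qquad\int_\D(z-H\tau)\,Q_1(x,dy)=0.
\end{equation}
Note that $m$ and $H$ are affine in $x$ and that $z$ is quadratic in $(x,y)$.
Their coefficients are smooth functions of $\alpha\in\mathbb R^6$.

Fix a Borel weight $g$ with $\int g^2d\pi<\infty$. The choice $g\equiv1$ gives
the unweighted estimators. For a polynomial $f(x,y)$, or entrywise for a matrix
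of polynomials, define
\[
L_nf=\frac1n\sum_{k=1}^ng(X_{k-1})f(X_{k-1},X_k),\qquad
Lf=\E_\pi[g(X_0)f(X_0,X_1)].
\]
The last expectation is finite by Theorem~\ref{erg} and the Cauchy--Schwarz
inequality.

The first least squares criterion is $L_n|y-\Gamma u|^2$. Its normal equations
give
\begin{equation}\label{est1}
\hat\Gamma_n=(\hat\rho_n,\hat\gamma_n)=L_n[yu^\T]\,L_n[uu^\T]^{-1},
\end{equation}
and $\hat\alpha_n$ is defined by
\begin{equation}\label{inv}
\hat B_n=-\log\hat\gamma_n=\sum_{j\ge1}\frac{(I-\hat\gamma_n)^j}{j},\qquad
\hat A_n=(I-\hat\gamma_n)^{-1}\hat B_n\hat\rho_n.
\end{equation}
The eigenvalues of $I-\gamma$ lie in $(0,1)$. So near the true value,
(\ref{inv}) is a smooth inverse of the map $\alpha\mapsto\Gamma$. In
particular, $K=\partial_\alpha\Vect\Gamma$ is invertible.

Let $\hat H_n,\hat z_n$ be $H,z$ evaluated at $\hat\alpha_n$. The second
criterion is $L_n|\hat z_n-\hat H_n\tau|^2$, which gives
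\begin{equation}\label{est2}
\hat\tau_n=(\hat\sigma_{1,n}^2,\hat\sigma_{2,n}^2)^\T
=L_n[\hat H_n^\T\hat H_n]^{-1}L_n[\hat H_n^\T\hat z_n].
\end{equation}
The WCLSE is $\hat\theta_n=(\hat\alpha_n,\hat\sigma_{1,n},\hat\sigma_{2,n})$.
It is given any fixed value when these formulas are undefined.

\section{Consistency and asymptotic normality of $\hat\theta_n$}

We need the limiting normal equations to be nondegenerate. This is automatic
for nonnegative weights.

\begin{condition}\label{cond}
The matrices $S_1=L[uu^\T]$ and $S_2=L[H^\T H]$ are invertible.
\end{condition}

\begin{proposition}\label{nondeg}
Condition~\ref{cond} holds whenever $g\ge0$ and $\pi(g>0)>0$.
\end{proposition}

\begin{theorem}\label{cons}
Under Condition~\ref{cond} and for every initial law, almost surely
(\ref{est1})--(\ref{est2}) are well defined for all large $n$ and
$\hat\theta_n\to\theta$.
\end{theorem}

Let $w_0=(\partial_\theta m)^\T$ and $w_1=(0_{4\times6},H)^\T$. Xu's estimating
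function is $nL_nh(\theta)$, where
\[
h(\theta)=h(x,y;\theta)=w_0(y-m)+w_1(z-H\tau).
\]
Put
\[
V=-L\big[w_0\,\partial_\theta m+w_1\,\partial_\theta\Vect v\big],\qquad
W=\E_\pi\big[g(X_0)^2(hh^\T)(X_0,X_1;\theta)\big].
\]
These are the matrices (4.3) and (4.2) of Xu (2013); his expression for $W$ is
obtained by conditioning on $X_0$.

\begin{theorem}\label{clt}
Suppose that Condition~\ref{cond} holds and that $W$ is finite. Then $V$ is
invertible and, for every initial law,
\[
\sqrt n\,(\hat\theta_n-\theta)\overset{\rm d}\longrightarrow
\mathcal N\big(0,V^{-1}WV^{-\T}\big).
\]
\end{theorem}

\begin{remark}\rm
These hypotheses say only that the limiting covariance is defined, which Xu's
statement presupposes. Indeed, by (\ref{det}) below, Condition~\ref{cond} is
equivalent to the invertibility of $V$. By Theorem~\ref{erg}, $W$ is finite for
every $g$ of polynomial growth. So both theorems hold without further
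assumptions for $g\equiv1$ and for $g(x)=1/(1+|x|)$.
\end{remark}

\begin{remark}\rm
Our $\hat\theta_n$ is the estimator defined by Xu's least squares criteria and
used in his Theorem 4.6. Some of his displayed formulas differ from ours. His
(2.3) has $B$ in place of $B^\T$, and his (3.5) has $\bar g_n$ in place of
$\bar g_n^{-1}$. His (3.10)--(3.16) treat $\eta_i$ as independent of the state.
If $\eta_i(X_{k-1})$ is kept inside the averages there, one gets a different
estimator of $\tau$, namely
\[
L_n[\operatorname{adj}(\hat H_n^\T\hat H_n)\hat H_n^\T\hat z_n]\big/
L_n[\det(\hat H_n^\T\hat H_n)].
\]
When $L[\det(H^\T H)]\ne0$, the proof of Theorem~\ref{cons} shows that it too
is strongly consistent, on taking $d=5$ in Lemma~\ref{key}.
\end{remark}

\section{Proofs}

The letter $C$ denotes positive constants depending only on $\theta$.

\medskip\noindent\textbf{Proof of Theorem~\ref{erg}}
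Let $f(x)=e^{\langle r,x\rangle}$, where $r=\delta(B^\T)^{-1}(1,1)^\T$ has
positive coordinates. Choose $\delta>0$ so small that
$\frac12\sigma_i^2r_i^2<\delta$ for $i=1,2$. Then
\[
\mathcal Gf+f=f\cdot\Big(1+\langle A,r\rangle
-\sum_i\big(\delta-\tfrac12\sigma_i^2r_i^2\big)x_i\Big)\le C,
\]
since the bracket is negative outside a compact subset of $\D$. It\^o's formula
for $e^tf(X_t)$, localization and Fatou's lemma give
\begin{equation}\label{mom}
\sup_{t\ge0}\int_\D f(y)\,Q_t(0,dy)\le1+C.
\end{equation}

Next put $\varphi(t)=\langle p,\psi_t(\lambda)\rangle$. By (\ref{ric}) and
$Bp=A$,
\[
\varphi'=-\langle A,\psi_t\rangle-\tfrac12\sum_ip_i\sigma_i^2\psi_{t,i}^2
\le-c\varphi^2,
\]
with $c>0$ independent of $\lambda$. Thus $(1/\varphi)'\ge c$ as long as
$\varphi>0$, and so $\varphi(t)\le1/(ct)$. Hence $|\psi_t(\lambda)|\le C/t$ for
all $\lambda\in\D$.

Let $Q_t^0$ be the semigroup with $A=0$. Letting
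$\lambda_1=\lambda_2\to\infty$ in its Laplace transform gives
$Q_t^0(x,\{0\})\ge e^{-C|x|/t}$. By (\ref{lap}),
\[
Q_t(x,\cdot)=Q_t^0(x,\cdot)*Q_t(0,\cdot)\ge e^{-C|x|/t}Q_t(0,\cdot).
\]
Therefore, for every law $\mu$,
\begin{equation}\label{tv}
\|\mu Q_t-Q_t(0,\cdot)\|\le\int_\D\big(1\wedge C|x|/t\big)\,\mu(dx).
\end{equation}
Taking $\mu=Q_s(0,\cdot)$ and using (\ref{mom}), we get
$\sup_s\|Q_{t+s}(0,\cdot)-Q_t(0,\cdot)\|\le C/t$. So $Q_t(0,\cdot)$ converges
in total variation to a law $\pi$, and $\pi Q_s=\lim_tQ_{t+s}(0,\cdot)=\pi$. By
(\ref{tv}) and dominated convergence, $\mu Q_t\to\pi$ for every $\mu$. Finally,
(\ref{mom}) applied to $f\wedge N$, with $N\to\infty$, gives
$\int f\,d\pi<\infty$. \qed

\noindent\textbf{Proof of Corollary~\ref{lim}}
(i) If $\Lambda$ is a shift-invariant event of the chain $(X_k)$, then
$\P_\mu(\Lambda)=\P_{\mu Q_j}(\Lambda)\to\P_\pi(\Lambda)$ as $j\to\infty$. So
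$\P_\mu(\Lambda)$ does not depend on $\mu$. By the Markov property $\Lambda$ is
then independent of $(X_0,\dots,X_j)$ for each $j$, hence of itself. Thus the
chain is ergodic under $\P_\pi$, and Birkhoff's theorem gives (i) for
$\mu=\pi$. The event in (i) is shift-invariant, so (i) holds for all $\mu$.

(ii) We use the theorem of Billingsley (1961) and Ibragimov (1963): if
$(\xi_k)$ is a stationary ergodic sequence of square-integrable martingale
differences, then $n^{-1/2}\sum_{k\le n}\xi_k$ converges in law to
$\mathcal N(0,\E\xi_1^2)$. With the Cram\'er--Wold device it gives (ii) for
$\mu=\pi$. In general, deleting the first $j$ terms does not affect weak
limits, and the laws of the remaining sum under $\P_\mu$ and $\P_\pi$ are
within $\|\mu Q_j-\pi\|$ of each other. Let $n\to\infty$ and then
$j\to\infty$. \qed

Let $\mathcal P_d$ be the finite-dimensional space of polynomials in $(x,y)$ of
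degree at most $d$. We use the next lemma entrywise, with $d=3$.

\begin{lemma}\label{key}
Almost surely, $L_nf_n\to Lf$ for every sequence $f_n\to f$ in $\mathcal P_d$.
In particular, $f_n$ may depend on the data.
\end{lemma}

\noindent\textbf{Proof} By Corollary~\ref{lim}(i), almost surely $L_nq\to Lq$
for each of the finitely many monomials $q\in\mathcal P_d$. Expand $f_n$ in
these monomials. \qed

\noindent\textbf{Proof of Theorem~\ref{cons}}
By (\ref{reg}), $L[yu^\T]=\Gamma S_1$ and $L[H^\T z]=S_2\tau$. Lemma~\ref{key}
gives $\hat\Gamma_n\to\Gamma S_1S_1^{-1}=\Gamma$, so $\hat\alpha_n\to\alpha$.
Hence $\hat H_n\to H$ and $\hat z_n\to z$ as polynomials, and the lemma again
gives $\hat\tau_n\to S_2^{-1}S_2\tau=\tau$. These limits also show that the
inverses, the logarithm and the square roots exist for large $n$. \qed

\noindent\textbf{Proof of Theorem~\ref{clt}}
Since $\partial_\alpha m=(u^\T\otimes I_2)K$, we have
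\begin{equation}\label{det}
V=-\begin{pmatrix}K^\T(S_1\otimes I_2)K&0\\ *&2S_2\Sigma\end{pmatrix},
\end{equation}
which is invertible. The first six rows of $h$ are $K^\T\Vect[(y-m)u^\T]$ and
the last two are $H^\T(z-H\tau)$. So (\ref{est1}) and (\ref{est2}) give
$L_nh(\hat\theta_n)=0$ for all large $n$, almost surely.

The map $\vartheta\mapsto h(\vartheta)$ is smooth from $\mathbb R^8$ into
$(\mathcal P_3)^8$. By Theorem~\ref{cons}, almost surely,
\[
h(\hat\theta_n)-h(\theta)=J_n(\hat\theta_n-\theta),\qquad
J_n=\int_0^1\partial_\theta h\big(\theta+t(\hat\theta_n-\theta)\big)\,dt
\longrightarrow\partial_\theta h(\theta).
\]
Applying $L_n$, we obtain for large $n$
\begin{equation}\label{lin}
(L_nJ_n)\,\sqrt n\,(\hat\theta_n-\theta)=-\sqrt n\,L_nh(\theta).
\end{equation}
By Lemma~\ref{key}, $L_nJ_n\to L[\partial_\theta h(\theta)]$, and this limit is
$V$. Indeed, the terms of $\partial_\theta h$ in which $w_0$, $w_1$ or $z$ is
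differentiated are linear in $y-m$ or $z-H\tau$, with coefficients depending
only on $x$. They vanish under $L$ by (\ref{reg}).

By (\ref{reg}) again, Corollary~\ref{lim}(ii) applies to $F=g(x)h(x,y;\theta)$.
So the right side of (\ref{lin}) converges in law to $\mathcal N(0,W)$, and
Slutsky's lemma completes the proof. \qed

\noindent\textbf{Proof of Proposition~\ref{nondeg}}
We first show that $\pi$ charges no line, by the usual occupation-time
computation. Let $\ell(x)=c_0+\langle c,x\rangle$ with $c\ne0$, and put
$q(x)=\sum_ic_i^2\sigma_i^2x_i$. Take $\chi\in C_c^2(\mathbb R)$ with
$\chi'(0)=\chi''(0)=1$. It\^o's formula for $\chi(\ell(X_t)/\epsilon)$ under
$\P_\pi$ gives
\[
\int_\D\Big[\epsilon\,\chi'(\ell/\epsilon)\langle c,A-Bx\rangle
+\tfrac12\chi''(\ell/\epsilon)\,q\Big]d\pi=0.
\]
Letting $\epsilon\to0$ yields $\int_{\{\ell=0\}}q\,d\pi=0$. So any mass of
$\pi$ on the line lies on the axes. For $\ell=x_i$, divide by $\epsilon$ first.
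The second term becomes $\frac12\sigma_i^2(x_i/\epsilon)\chi''(x_i/\epsilon)$,
which is bounded and tends to $0$ pointwise. Hence
$\int_{\{x_i=0\}}(a_i+b_{ij}x_j)\,d\pi=0$ for $j\ne i$, and $\pi(x_i=0)=0$
because $a_i>0$.

It follows that an affine function which vanishes $\pi$-almost everywhere on
$\{g>0\}$ vanishes identically. Thus $S_1$ is positive definite, and
$c^\T S_2c=0$ implies $c_1\eta_1+c_2\eta_2\equiv0$. Evaluate this at $x=p$,
where $m_t(p)=p$. With $M=\diag(c_1p_1,c_2p_2)$ we get
\[
N:=\int_0^1e^{-Bt}Me^{-B^\T t}\,dt=0,\qquad\text{so}\qquad
M-\gamma M\gamma^\T=BN+NB^\T=0.
\]
Then $M=\gamma^jM(\gamma^\T)^j\to0$ as $j\to\infty$, and $c=0$. \qed

\end{document}
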